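# Partial Identification via Data Combination: An Elementary Proof of the Max–Min Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2026) characterizes the identified set of a moment model with a machine-learned proxy by a max–min optimal transport criterion. The proofs we know of this result and its close relatives use weak compactness of the set of couplings, continuity of expectations on that set, and a minimax or separation theorem. We give a one-page proof that uses none of them. It averages greedily chosen couplings, passes to the limit one binary digit at a time, and ends with monotone convergence. It proves the full theorem, including unbounded supports and attainment of both extrema, and covers several validation marginals without change.

**Keywords:** data combination, partial identification, optimal transport, couplings, elementary proof.

## Introduction

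Many variables in empirical economics are now predicted from text or images instead of being measured. The researcher then holds one sample with covariates and a proxy, and another with the proxy and its true target. The joint distribution of covariates and target is unknown, so a moment model involving both is in general only partially identified.

The main identification theorem of Li (2026, Theorem 1) describes the identified set exactly. A parameter belongs to it if and only if a certain max–min of transport costs is nonpositive, and both extrema are attained. This paper gives a simpler proof of that theorem. We do not revisit Li's inference results.

The idea is to construct the required coupling directly. If no linear combination of the moments rules out a parameter, we can always find a coupling whose moment vector essentially does not point along the error accumulated so far. Averages of such couplings have moments tending to zero. Along a subsequence, the joint distributions of their binary digits converge. The digits of each sample have the correct distribution throughout, so the limiting digits spell out a coupling. Applied to a scalar function, the same construction gives attainment.

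Earlier proofs follow two lines.

The first applies a minimax theorem on a space of measures. Li (2026) combines Prokhorov's theorem, a semicontinuity lemma from Villani (2009, Lemma 4.3), and the theorem of Sion (1958). The December 2026 revision of that paper builds its analysis on Kantorovich duality and Sion's theorem. Franguridi and Liu (2026) use Sion's theorem for the analogous criterion with compact supports. Zaev (2015) treats general linear constraints on couplings with Prokhorov's theorem, truncation, and a minimax theorem.

The second line shows that the attainable moment vectors form a compact convex set, and separates this set from the origin. Franguridi and Liu (2026, Remark 1) describe this geometry. Moameni and Temgoua (2026, Lemmas 2.1–2.2) develop it for bounded constraints, and their truncation argument also applies to unbounded ones. This is the shortest earlier route we know. It requires Prokhorov's theorem, a uniform truncation estimate, and the separation theorem.

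Our contribution is a proof without these inputs. Beyond the basic properties of probability distributions, it uses three facts:

- bounded real sequences have convergent subsequences;
- finitely valued random variables can be drawn in succession with prescribed conditional probabilities;
- expectations pass to increasing limits.

It needs no topology on measures, no tightness or truncation estimate, and no theorem of convex analysis. Appendices A and B contain the whole argument.

The individual devices are classical. Step 1 is the perceptron estimate of Novikoff (1962), an instance of the approachability argument of Blackwell (1956). Step 2 combines Helly's diagonal argument with coding by nested partitions, as in Skorokhod (1956). That fixed marginals force a limiting joint distribution to be a true probability is a principle going back to Marczewski and Ryll-Nardzewski (1953); see also Ramachandran and Rüschendorf (1995). Step 3 adds an envelope to obtain a nonnegative integrand, as in the usual proof of dominated convergence and in Villani's lemma. The statement of our Lemma 1 is also known in substance (Strassen 1965; Zaev 2015). What we offer is the proof assembled from these devices.

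Section 1 sets out the model, and Section 2 states the results. Section 3 treats several validation samples, and Section 4 concludes. Proofs are in the appendices.

### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb E_H$ for expectation under $H$. All distributions are Borel. Result numbers attributed to Li (2026) refer to the April 2026 version.

## 1. Analytical Framework

The model is $\mathbb E[q(W,Z;\theta_0)]=0$, with $\theta_0\in\Theta$. Here $W$ collects covariates and $Z$ is the latent target. A proxy $\hat Z$ and a stratifying variable $S$ appear in both samples. All four are finite-dimensional.

The downstream sample identifies the distribution $F$ of $(W,\hat Z,S)$, with support $\mathcal X_d$. The validation sample identifies the distribution $G$ of $(Z,\hat Z,S)$, with support $\mathcal X_v$. Let $\mathcal H(F,G)$ be the set of distributions of $(W,Z,\hat Z,S)$ having these two marginals. Li's assumptions are the following.

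**Assumption 1 (Compatibility).** The true distribution belongs to $\mathcal H(F,G)$.

**Assumption 2 (Regularity).** For each $\theta\in\Theta$:

(i) $\mathcal X_d$ and $\mathcal X_v$ are closed subsets of Euclidean spaces;

(ii) $q(w,z;\theta)$ is continuous in $(w,z)$;

(iii) $\|\hat Z\|+\|S\|$ is integrable under $F$ and under $G$;

(iv) $\|q(w,z;\theta)\|\le b_1(w)+b_2(z)$ for $w$ and $z$ in the supports of $W$ and $Z$, where $b_1\in\mathcal L^1(F)$ and $b_2\in\mathcal L^1(G)$ are continuous and nonnegative.

**Definition 1 (Identified set).**
$$
\Theta_I(F,G):=\{\theta\in\Theta:\ \mathbb E_H[q(W,Z;\theta)]=0\text{ for some }H\in\mathcal H(F,G)\}.
$$

Following Li (2026), who adapts a device of Li and Henry (2025), give the validation sample its own copy $(\hat Z',S')$ of the shared variables. Let $\mathcal H'(F,G)$ be the set of all joint distributions of $(W,\hat Z,S)\sim F$ and $(Z,\hat Z',S')\sim G$. Define the augmented moment vector
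$$
\tilde q:=\Big(q(w,z;\theta)^\top,\ (|\hat z_j-\hat z'_j|)_{j},\ (|s_k-s'_k|)_{k}\Big)^\top .
$$
Let $\mathbb B$ be any compact convex set, in the space where $\tilde q$ takes values, that has the origin in its interior.

## 2. Identification with Validation Data

### 2.1 A lemma on couplings

Let $P_0,\dots,P_L$ be distributions on Borel subsets $\mathcal X_0,\dots,\mathcal X_L$ of Euclidean spaces. Put $\mathcal X:=\mathcal X_0\times\dots\times\mathcal X_L$, and call $x_l$ the $l$-th *block* of $x\in\mathcal X$. A *coupling* is a distribution on $\mathcal X$ under which block $l$ has distribution $P_l$ for every $l$. The set $\Pi$ of couplings contains the product distribution and is closed under averaging.

**Lemma 1.** *Let $f:\mathcal X\to\mathbb R^d$ be continuous, and suppose that*
$$
\|f(x)\|\le a(x):=a_0(x_0)+\dots+a_L(x_L),
$$
*where each $a_l$ is continuous, nonnegative and $P_l$-integrable. If*
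$$
\inf_{H\in\Pi}\lambda^\top\mathbb E_H[f]\le 0\qquad\text{for every }\lambda\in\mathbb R^d,\tag{1}
$$
*then $\mathbb E_H[f]=0$ for some $H\in\Pi$.*

The proof is in Appendix A. Condition (1) involves only infima, so the lemma does not presuppose that optimal couplings exist. Their existence follows from the case $d=1$.

### 2.2 The optimal transport characterization

**Theorem 1 (Li 2026, Theorem 1).** *Let Assumptions 1 and 2 hold. A parameter $\theta\in\Theta$ lies in $\Theta_I(F,G)$ exactly when*
$$
\max_{\lambda\in\mathbb B}\ \min_{H'\in\mathcal H'(F,G)}\mathbb E_{H'}[\lambda^\top\tilde q]\le 0.\tag{2}
$$
*For every $\theta\in\Theta$, the minimum is attained at each $\lambda$, and the maximum is attained.*

Appendix B deduces the theorem from Lemma 1. The deduction uses neither Assumption 1 nor the convexity of $\mathbb B$.

**Remark 1 (Weaker regularity).** Lemma 1 does not require the sets $\mathcal X_l$ to be closed, and this yields a small generalization. Let $b_1,b_2$ be merely Borel. Suppose also that $q(w,z;\theta)=\rho(\tau_1(w),\tau_2(z))$, with $\rho$ continuous and $\tau_1,\tau_2$ Borel maps into Euclidean spaces. Append $(\tau_1(w),b_1(w))$ to the downstream block and $(\tau_2(z),b_2(z))$ to the validation block. The enlarged blocks range over graphs of Borel maps, which are Borel sets, and their couplings correspond one-to-one to the original couplings. Both $\tilde q$ and its envelope are now continuous, so the proof of Theorem 1 applies. This allows, for example, instruments that are indicator functions of $W$.

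**Remark 2 (The limit step is needed).** Step 1 of Appendix A gives couplings with arbitrarily small moments without using continuity. That alone cannot prove the theorem. Let $W$ and $Z$ be uniform on $[0,1]$, let $\hat Z$ and $S$ be constant, and take $q=|w-z|+\mathbf 1\{w=z\}$. Since $q>0$ everywhere, no coupling satisfies the moment condition. Yet $Z=W+\varepsilon \pmod 1$ gives $\mathbb E[q]=2\varepsilon(1-\varepsilon)\to0$, so (1) holds.

## 3. Extension

Split $(Z,\hat Z,S)$ into subvectors $(Z_l,\hat Z_l,S_l)$, $l=1,\dots,L$, and suppose that the validation data identify only their separate distributions $G_l$. Define the identified set $\Theta_I(F,(G_l)_l)$ as in Definition 1, with these $L$ marginal constraints replacing $G$. Let $\mathcal H'_L$ be the set of all joint distributions of $(W,\hat Z,S)\sim F$ and $(Z_l,\hat Z'_l,S'_l)\sim G_l$, $l=1,\dots,L$.

**Theorem 2 (Li 2026, Theorem 3).** *Fix $\theta\in\Theta$. Suppose that the shared variables are integrable under $F$ and each $G_l$. On the product of the supports of $W,Z_1,\dots,Z_L$, let $q(\cdot;\theta)$ be continuous, with*
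$$
\|q(w,z;\theta)\|\le b_1(w)+\sum_{l=1}^L b_{2,l}(z_l)
$$
*for continuous nonnegative $b_1\in\mathcal L^1(F)$ and $b_{2,l}\in\mathcal L^1(G_l)$. Then $\theta\in\Theta_I(F,(G_l)_l)$ exactly when (2) holds with $\mathcal H'_L$ in place of $\mathcal H'(F,G)$. Both extrema are attained.*

The proof is in Appendix C.

## 4. Discussion

Earlier proofs establish properties of the whole set of couplings and then invoke a general theorem about compact convex sets. Theorem 1 needs only one sequence of couplings and one limit, and the fixed marginals make both easy to obtain. They bound all moment vectors, which makes the averaging work. They fix the distribution of each block's digits, which makes the limit a coupling. They also give the envelope the same mean under every coupling, which makes the limiting moments vanish.

## Appendix A. Proof for Lemma 1

Put $C:=\sum_l\mathbb E_{P_l}[a_l]$. Every $H\in\Pi$ satisfies $\mathbb E_H[a]=C$, and hence $\|\mathbb E_H[f]\|\le C$.

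**Step 1. Averaging.** Let $r_0:=0$. Given $r_{n-1}$, use (1) to choose $Q_n\in\Pi$ with $r_{n-1}^\top\mathbb E_{Q_n}[f]\le1$, and set $r_n:=r_{n-1}+\mathbb E_{Q_n}[f]$. Expanding the square gives
$$
\|r_n\|^2\le\|r_{n-1}\|^2+2+C^2,
$$
so $\|r_n\|^2\le n(2+C^2)$. The couplings $\bar Q_n:=(Q_1+\dots+Q_n)/n$ therefore satisfy
$$
\mathbb E_{\bar Q_n}[f]=r_n/n\longrightarrow0.\tag{3}
$$

**Step 2. A limit, digit by digit.** After applying the homeomorphism $t\mapsto1/(1+e^{-t})$ to every coordinate, we may assume that all coordinates lie in $(0,1)$. Write them in binary, using expansions that do not end in an infinite run of ones. Let $D_k(x)$ list the first $k$ digits of all coordinates of $x$.

Each $D_k$ has finitely many possible values. By a diagonal argument, we may pass to a subsequence along which, for every $k$, the distribution of $D_k$ under $\bar Q_n$ converges to some $p_k$. Summing $p_{k+1}$ over the last place gives $p_k$, because this finite identity holds before the limit. We can therefore draw digits one place at a time, with conditional probabilities $p_{k+1}/p_k$. The result is a random array of digits whose first $k$ places have distribution $p_k$ for every $k$. Let $H$ be the distribution of the point that this array spells.

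Under every $\bar Q_n$, the first $k$ digits of block $l$ are distributed as those of a draw from $P_l$. The same then holds under $p_k$. As $k$ is arbitrary, block $l$ of the array has the same distribution as the full expansion of a draw from $P_l$. So it is almost surely the expansion of a point of $\mathcal X_l$, and that point has distribution $P_l$. Thus $H\in\Pi$, and $D_k$ has distribution $p_k$ under $H$.

**Step 3. The moments vanish.** Fix a component $f_j$ and a sign. The function $u:=a\pm f_j$ is continuous and nonnegative. For $x\in\mathcal X$, define
$$
u_k(x):=\inf\{u(x'):\ x'\in\mathcal X,\ D_k(x')=D_k(x)\}.
$$
Points with the same $D_k$ differ by at most $2^{-k}$ in each coordinate, so $0\le u_k\uparrow u$. Since $u_k$ depends only on $D_k$, Step 2 and (3) give, along the subsequence,
$$
\mathbb E_H[u_k]=\lim_n\mathbb E_{\bar Q_n}[u_k]\le\lim_n\mathbb E_{\bar Q_n}[u]=C.
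$$
By monotone convergence, $C\pm\mathbb E_H[f_j]=\mathbb E_H[u]\le C$. This holds for both signs and every $j$, so $\mathbb E_H[f]=0$. ∎

## Appendix B. Proof for Theorem 1

Fix $\theta$. Take $L=1$, $P_0=F$ and $P_1=G$, so that $\Pi=\mathcal H'(F,G)$. By Assumption 2, $\tilde q$ is continuous and has an envelope of the kind required in Lemma 1:
$$
\|\tilde q\|\le a:=\big(b_1(w)+\|\hat z\|+\|s\|\big)+\big(b_2(z)+\|\hat z'\|+\|s'\|\big).
$$
Let $C$ be the common mean of $a$ under all couplings, and put $V(\lambda):=\inf_{H'\in\Pi}\lambda^\top\mathbb E_{H'}[\tilde q]$.

**Step 1. Attainment.** Since $\|\mathbb E_{H'}[\tilde q]\|\le C$, the function $V$ is finite and $C$-Lipschitz. It therefore has a maximum on the compact set $\mathbb B$.

For fixed $\lambda$, the scalar function $f:=\lambda^\top\tilde q-V(\lambda)$ is continuous, has envelope $\|\lambda\|a+|V(\lambda)|$, and satisfies $\inf_{H'}\mathbb E_{H'}[f]=0$. Some sequence of couplings thus has $\mathbb E_{H'}[f]\to0$, which gives (1) for multipliers of either sign. Lemma 1 supplies a coupling with $\mathbb E_{H'}[f]=0$, and this coupling attains $V(\lambda)$.

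**Step 2. Equivalence.** Suppose that $H\in\mathcal H(F,G)$ satisfies $\mathbb E_H[q]=0$. Setting $(\hat Z',S'):=(\hat Z,S)$ gives a coupling with $\mathbb E_{H'}[\tilde q]=0$. Hence $V\le0$ everywhere, and (2) holds.

Conversely, suppose that (2) holds. The set $\mathbb B$ contains a ball about the origin, and $V(t\lambda)=tV(\lambda)$ for $t>0$, so $V\le0$ everywhere. Lemma 1 gives a coupling $H'$ with $\mathbb E_{H'}[\tilde q]=0$. The absolute-value components force $(\hat Z',S')=(\hat Z,S)$ almost surely. The distribution of $(W,Z,\hat Z,S)$ under $H'$ therefore belongs to $\mathcal H(F,G)$ and gives $q$ mean zero. Thus $\theta\in\Theta_I(F,G)$. ∎

## Appendix C. Proof for Theorem 2

Take $P_0=F$ and $P_l=G_l$ for $l=1,\dots,L$, so that $\Pi=\mathcal H'_L$. The envelope is now
$$
a:=\big(b_1(w)+\|\hat z\|+\|s\|\big)+\sum_{l=1}^L\big(b_{2,l}(z_l)+\|\hat z'_l\|+\|s'_l\|\big).
$$
Both steps of Appendix B apply word for word, with the marginals $G_1,\dots,G_L$ in place of $G$. ∎
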